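# A Short Proof of the Certified Characterization of Privacy, Participation, and Convergence in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning (OTA-FL) with truncated channel inversion, one receive scaling factor $\eta$ sets the noise in each update, the leakage of each transmission, and the chance that a client stays silent. A recent theorem certifies these three effects for smooth nonconvex objectives under Rayleigh fading. We give a simpler, self-contained proof of the whole theorem. For convergence, one application of Cauchy–Schwarz reduces a truncated round to an ordinary unbiased SGD step. For privacy, expanding one square gives a pointwise inequality among three densities, and its integral is the $(\varepsilon,\delta)$ guarantee. The proof needs no second moment of the truncation error, no Rényi divergence, and no composition or conversion theorem. It recovers the privacy and participation statements exactly, lowers all four convergence constants, and extends the step-size range from $\alpha\le 1/(12L)$ to $\alpha<2/L$.

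## 1. Introduction

Federated learning keeps data on client devices and sends only model updates to a server (McMahan et al., 2017). In OTA-FL, the wireless channel itself adds those updates together (Zhu et al., 2019; Amiri & Gündüz, 2020). Each client inverts its fading gain when its power budget allows, and otherwise skips the round. Raising the receive scaling $\eta$ therefore suppresses noise, but it also weakens privacy and silences more clients.

Theorem 2.1 of Anonymous (n.d.), which we call the source paper, quantifies this tradeoff. Its convergence proof separates the truncation error from the gradient by Young's inequality and splits the squared update into three terms. It then bounds the error's second moment and absorbs the losses through a small step size. Its privacy proof passes through zero-concentrated differential privacy (zCDP). We ask: *can the same certificates be obtained without these intermediate estimates?*

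Two observations suffice. First, the convergence certificate is linear in the dropped client weight, so the truncation error never needs to be squared. Clipping confines the relevant vectors to a ball, and on that ball the quadratic upper model of the objective is Lipschitz. Second, the transcript densities $f_0$ and $f_{-1}$ of two neighboring datasets lie in a family $\{f_s\}$ obtained by moving the Gaussian means along a line. One further member satisfies
$$f_0\le e^{\varepsilon}f_{-1}+\delta f_\lambda$$
at every point, which handles all rounds at once.

Our convergence argument builds on the unbiased SGD calculation of Ghadimi & Lan (2013, Theorem 2.1). The closest general result with bias is the descent lemma of Ajalloeian & Stich (2020, Lemma 2), which charges a squared bias and a variance. Decompositions of that kind also underlie the OTA analyses of Cao et al. (2021) and Abrar & Michelusi (2025). Bounding a gradient error by Cauchy–Schwarz is a standard device. Here we apply it to the entire quadratic model, after which no such decomposition is needed.

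Our privacy argument is closest to that of Bun & Steinke (2016), from whom the source paper takes the expression $\rho+2\sqrt{\rho\ln(1/\delta)}$. A Gaussian with an extrapolated mean already appears in the proof of their Lemma 2.4. Our case distinction is a pointwise form of classical exponential tilting (Cramér, 1938; Chernoff, 1952). Liu & Simeone (2020) analyze channel noise as a privacy mechanism. Adaptively chosen privacy costs are treated by Feldman & Zrnic (2021) and, with a sharper Gaussian guarantee, by Smith & Thakurta (2022). We contribute:

- A reduction of truncated OTA aggregation to unbiased SGD by a single inequality, with smaller constants and a wider step-size range.
- A direct proof of the privacy certificate that uses no outside privacy result and explicitly covers random fading, sampling, and data-dependent truncation.
- The removal of two assumptions: independence across clients, and independence between fading and gradient norms.

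## 2. System Model and Certified η Characterization

We keep the notation of the source paper. There are $K$ clients, with datasets $\mathcal D_k$, objectives $F_k$, and public weights $p_k>0$ that sum to one. The server minimizes $F=\sum_kp_kF_k$ over $\mathbb R^d$ from a fixed point $\mathbf w^0$.

In round $t$, client $k$ has a stochastic gradient $\mathbf g_k^t$ of norm at most $G$ and a channel gain $h_k^t\sim\mathrm{Rayleigh}(\mu_k)$. Under the power limit $P_{\max}$, the clients that transmit are
$$\mathcal K^t=\Big\{k:\ h_k^t\ge \eta p_k\|\mathbf g_k^t\|/\sqrt{P_{\max}}\Big\}.\tag{1}$$
Write the full and delivered aggregates as
$$\hat{\mathbf g}^t=\sum_{k=1}^Kp_k\mathbf g_k^t,\qquad \mathbf v^t=\sum_{k\in\mathcal K^t}p_k\mathbf g_k^t.$$
The reception and the update are
$$\mathbf y^t=\eta\mathbf v^t+\mathbf z^t,\qquad \mathbf w^{t+1}=\mathbf w^t-\frac{\alpha}{\eta}\mathbf y^t,\qquad \mathbf z^t\sim\mathcal N(\mathbf 0,\sigma_z^2I_d).\tag{2}$$
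Appendix A states the assumptions formally.

### 2.1. Certified Truncation Envelopes

The weight dropped in round $t$ is $S^t=\sum_{k\notin\mathcal K^t}p_k$. Put
$$c_k=\frac{p_k^2G^2}{2\mu_k^2P_{\max}},\qquad a=\max_kc_k,\qquad b=\min_kc_k.$$
The dropped-weight and asymmetry envelopes are
$$\bar{\mathcal E}(\eta)=\sum_kp_k\big(1-e^{-c_k\eta^2}\big),\qquad \bar{\mathcal A}(\eta)=e^{-b\eta^2}-e^{-a\eta^2}.\tag{3}$$

### 2.2. Certified η-Characterization

**Theorem 2.1** (Receive-scaling characterization). *Suppose that Assumptions A.1–A.5 hold. Fix $\eta>0$, $0<\alpha<2/L$, and $T\ge1$.*

**Convergence.**
$$\frac{2-L\alpha}{T}\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac{2[F(\mathbf w^0)-F^\star]}{\alpha T}+L\alpha\sigma_g^2+L\alpha\frac{\sigma_z^2d}{\eta^2}+(2+2L\alpha)G^2\bar{\mathcal E}(\eta).\tag{4}$$

**Privacy.** *For each client $k$ and each $\delta\in(0,1)$, the aggregate transcript is $(\varepsilon_k,\delta)$-DP for the records of client $k$, where*
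$$\varepsilon_k=\frac{2\eta^2p_k^2G^2T}{\sigma_z^2}+\sqrt{\frac{8\eta^2p_k^2G^2T\ln(1/\delta)}{\sigma_z^2}}.\tag{5}$$
*This bound increases with $\eta$.*

**Participation envelope.** *The function $\bar{\mathcal A}$ vanishes identically when $a=b$. When $a>b$, it is strictly increasing on $[0,\eta_{\rm peak}]$, where*
$$\eta_{\rm peak}=\sqrt{\frac{\ln(a/b)}{a-b}}.$$
*In that range, a larger $\eta$ gives less normalized noise, a larger privacy bound, and a larger asymmetry envelope.*

The source paper assumes $\alpha\le1/(12L)$. Its sharper convergence constants, given in its Appendix C.1, are
$$(C_0,C_1,C_2,C_3)=(4,\ 6L,\ 6L,\ 2+6L\alpha).$$
For every $\alpha\le1/L$ we have $2-L\alpha\ge1$, so (4) gives the same inequality with
$$(C_0,C_1,C_2,C_3)=(2,\ L,\ L,\ 2+2L\alpha).$$
The other two statements are unchanged. Theorem 2.1 therefore contains the original theorem at full strength.

**Corollary 2.2** (Adaptive receive scaling). *Let $\eta_t\in[\eta_{\min},\eta_{\max}]\subset(0,\infty)$ be chosen before round $t$.*

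*(i) Suppose that, given $\eta_t$, each $h_k^t$ is Rayleigh with a deterministic scale $\mu_k^t$, and let $\bar{\mathcal E}_t$ be the corresponding envelope. Then (4) holds with $\eta^{-2}$ and $\bar{\mathcal E}(\eta)$ replaced by $\frac1T\sum_t\mathbb E[\eta_t^{-2}]$ and $\frac1T\sum_t\mathbb E[\bar{\mathcal E}_t(\eta_t)]$.*

*(ii) Suppose that the selection rule sees the datasets only through earlier receptions. Suppose also that, for a constant $\rho$, it ensures $\sum_t2\eta_t^2p_k^2G^2/\sigma_z^2\le\rho$ on every sequence of receptions. Then the transcript is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for client $k$.*

Appendices B and C contain the complete proofs.

## 3. Comparison with Existing Proofs

We know of no proof of this particular theorem besides the original. We therefore also compare with the routes offered by the closest general results, counting the work inside any lemma they cite.

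**Convergence.** The original proof uses Young's inequality, a three-term norm split, a second-moment bound on $\mathbf v^t-\hat{\mathbf g}^t$, and an absorption step. To apply the lemma of Ajalloeian & Stich (2020) instead, one must split that error into its conditional mean and a fluctuation, and bound both. One must also control the correlation between the fluctuation and the sampling noise, which the threshold (1) creates. In our proof, the pathwise inequality (7) replaces all of these steps. What remains is the calculation for SGD without truncation.

**Privacy.** The original proof is brief because it imports three results of Bun & Steinke (2016): the Gaussian Rényi divergence (Lemma 2.5), adaptive composition (Lemma 2.3), and conversion to approximate DP (Lemma 3.5). Random fading and sampling make each round a Gaussian mixture, so a conditioning or quasi-convexity step is also needed. The route through Smith & Thakurta (2022) requires an online simulator built from Cholesky factors, followed by a Gaussian tail estimate. Our proof conditions once, expands a square, and considers two cases. The only integral it evaluates is the total mass of a density.

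**Participation.** The original argument is one derivative, and we keep it.

## 4. Conclusion

Both substantive certificates follow from how far clipping allows the aggregate to move. Dropping weight $S^t$ moves it by at most $GS^t$, which perturbs the SGD descent bound linearly. Changing the data of client $k$ moves it by at most $2Gp_k$, which gives a pointwise comparison of transcript densities. Using these bounds directly shortens the proof and improves the convergence certificate.

## References

Abrar, M. F. U. and Michelusi, N. Non-convex over-the-air heterogeneous federated learning: A bias-variance trade-off. *arXiv:2510.26722*, 2025.

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Amiri, M. M. and Gündüz, D. Federated learning over wireless fading channels. *IEEE Transactions on Wireless Communications*, 19(5):3546–3557, 2020.

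Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript under review at ICML, n.d.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, pp. 635–658, 2016. Lemma numbers refer to arXiv:1605.02065.

Cao, X., Zhu, G., Xu, J., Wang, Z., and Cui, S. Optimized power control design for over-the-air federated edge learning. *IEEE Journal on Selected Areas in Communications*, 40(1):342–358, 2021.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Cramér, H. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 736:5–23, 1938.

Feldman, V. and Zrnic, T. Individual privacy accounting via a Rényi filter. In *Advances in Neural Information Processing Systems*, 2021.

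Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Liu, D. and Simeone, O. Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control. *IEEE Journal on Selected Areas in Communications*, 39(1):170–185, 2020.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In *Artificial Intelligence and Statistics*, pp. 1273–1282, 2017.

Smith, A. and Thakurta, A. Fully adaptive composition for Gaussian differential privacy. *arXiv:2210.17520*, 2022.

Zhu, G., Wang, Y., and Huang, K. Broadband analog aggregation for low-latency federated edge learning. *IEEE Transactions on Wireless Communications*, 19(1):491–506, 2019.

## A. Model Details and Assumptions

We first spell out the conventions on randomness that the source model uses implicitly. A seed $\omega$, whose law does not depend on the data, collects all randomness other than receiver noise. The noises $\mathbf z^t$ have $\sigma_z>0$ and are independent of one another and of $\omega$.

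Write $\mathbf y^{<t}=(\mathbf y^0,\dots,\mathbf y^{t-1})$. The gains in round $t$ are measurable functions of $(\omega,\mathbf y^{<t})$, and $\mathbf g_k^t$ is a measurable function of $(\mathcal D_k,\omega,\mathbf y^{<t})$. Thus the channel reads no dataset, and each client reads only its own.

### A.1. Assumptions

**Assumption A.1** (Smoothness). The gradient of $F$ is $L$-Lipschitz, and $F\ge F^\star>-\infty$.

Integrating the gradient along a segment gives the usual bound
$$F(\mathbf w+\mathbf x)\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf x\rangle+\tfrac L2\|\mathbf x\|^2.\tag{6}$$

**Assumption A.2** (Stochastic gradients). Given $\mathbf w^t$, the vector $\mathbf g_k^t$ has mean $\nabla F_k(\mathbf w^t)$ and mean squared deviation at most $\sigma_g^2$.

**Assumption A.3** (Clipping). There is a constant $G>0$ with $\|\mathbf g_k^t\|\le G$ on every input.

**Assumption A.4** (Rayleigh fading). For $x\ge0$, $\Pr(h_k^t<x)=1-e^{-x^2/(2\mu_k^2)}$.

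**Assumption A.5** (Privacy transcript). The observer sees the public parameters and $\mathcal T=\{(\mathbf y^t,\eta_t)\}_{t=0}^{T-1}$, and nothing else.

Two inputs $\mathcal D,\mathcal D'$ are neighbors for client $k$ if they differ by the replacement of one record in $\mathcal D_k$. The transcript is $(\varepsilon,\delta)$-DP for client $k$ if
$$\Pr\nolimits_{\mathcal D}(\mathcal T\in B)\le e^\varepsilon\Pr\nolimits_{\mathcal D'}(\mathcal T\in B)+\delta$$
for all such neighbors and all measurable $B$.

## B. Participation Envelopes

The following facts and their proofs come from the source paper. We include them for completeness.

**Lemma B.1** (Envelopes). *We have $\mathbb E S^t\le\bar{\mathcal E}(\eta)$, and the participation statement of Theorem 2.1 holds.*

*Proof.* By (1) and clipping, $k\notin\mathcal K^t$ implies $h_k^t<\eta p_kG/\sqrt{P_{\max}}$. That event has probability $1-e^{-c_k\eta^2}$. Multiplying by $p_k$ and summing gives the first claim.

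The case $a=b$ is immediate from (3). For $a>b$ and $\eta>0$, the derivative
$$\bar{\mathcal A}'(\eta)=2\eta\big(ae^{-a\eta^2}-be^{-b\eta^2}\big)$$
is positive exactly when $(a-b)\eta^2<\ln(a/b)$, that is, when $\eta<\eta_{\rm peak}$. Finally, $\sigma_z^2d/\eta^2$ decreases in $\eta$, while every term of $\bar{\mathcal E}$ and of (5) increases. ∎

## C. Proofs of the Main Characterization

### C.1. Convergence

Fix a round and omit its index on $\hat{\mathbf g},\mathbf v,\mathbf z,S$. Let
$$\mathbf u=\nabla F(\mathbf w^t)=\mathbb E[\hat{\mathbf g}\mid\mathbf w^t],\qquad Q(\mathbf x)=L\alpha\|\mathbf x\|^2-2\langle\mathbf u,\mathbf x\rangle.$$
Clipping gives $\|\mathbf v\|\le G$, $\|\hat{\mathbf g}\|\le G$, and $\|\mathbf v-\hat{\mathbf g}\|\le GS$. Since $\mathbf u$ is a conditional mean of $\hat{\mathbf g}$, also $\|\mathbf u\|\le G$ almost surely. By Cauchy–Schwarz,
$$Q(\mathbf v)-Q(\hat{\mathbf g})=\big\langle\mathbf v-\hat{\mathbf g},\ L\alpha(\mathbf v+\hat{\mathbf g})-2\mathbf u\big\rangle\le(2+2L\alpha)G^2S.\tag{7}$$

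The rest is the unbiased SGD calculation. Convexity of $\|\cdot\|^2$ and Assumption A.2 give $\mathbb E\|\hat{\mathbf g}-\mathbf u\|^2\le\sum_kp_k\sigma_g^2=\sigma_g^2$, so
$$\mathbb EQ(\hat{\mathbf g})=-(2-L\alpha)\mathbb E\|\mathbf u\|^2+L\alpha\,\mathbb E\|\hat{\mathbf g}-\mathbf u\|^2\le-(2-L\alpha)\mathbb E\|\mathbf u\|^2+L\alpha\sigma_g^2.\tag{8}$$
The noise $\mathbf z$ is centered and independent of $(\mathbf u,\mathbf v)$. Applying (6), and then (7), (8), and Lemma B.1, we get
$$\begin{aligned}\frac2\alpha\,\mathbb E\big[F(\mathbf w^{t+1})-F(\mathbf w^t)\big]&\le\mathbb EQ(\mathbf v+\mathbf z/\eta)=\mathbb EQ(\mathbf v)+L\alpha\frac{\sigma_z^2d}{\eta^2}\\&\le-(2-L\alpha)\mathbb E\|\mathbf u\|^2+L\alpha\sigma_g^2+L\alpha\frac{\sigma_z^2d}{\eta^2}+(2+2L\alpha)G^2\bar{\mathcal E}(\eta).\end{aligned}$$
These expectations are finite because the iterates have second moments and $F$ grows at most quadratically. Averaging over $t$ and using $F(\mathbf w^T)\ge F^\star$ proves (4). ∎

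### C.2. Adaptive Receive Scaling

Inequalities (7) and (8) hold whatever scaling is used. Since $\mathbf z^t$ is independent of $(\mathbf u,\mathbf v,\eta_t)$, the noise term becomes $L\alpha\sigma_z^2d\,\mathbb E[\eta_t^{-2}]$. Conditioning on $\eta_t$ in Lemma B.1 gives $\mathbb ES^t\le\mathbb E[\bar{\mathcal E}_t(\eta_t)]$. The same averaging proves Corollary 2.2(i). ∎

### C.3. Privacy

Fix neighbors $\mathcal D,\mathcal D'$ for client $k$, and condition on $\omega$. Let $\mathbf m_t$ and $\mathbf m_t'$ be the noiseless receptions $\eta\mathbf v^t$ under the two inputs, viewed as functions of $\mathbf y^{<t}$. Put $\boldsymbol\Delta_t=\mathbf m_t-\mathbf m_t'$.

At a common history, every client other than $k$ contributes the same vector under both inputs. Client $k$ contributes a vector of norm at most $\eta p_kG$ under each, whether or not it transmits. Hence $\|\boldsymbol\Delta_t\|\le2\eta p_kG$, and
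$$\sum_{t=0}^{T-1}\frac{\|\boldsymbol\Delta_t\|^2}{2\sigma_z^2}\le\rho,\qquad\text{where }\rho=\frac{2\eta^2p_k^2G^2T}{\sigma_z^2}.\tag{9}$$

Let $\varphi$ be the density of $\mathcal N(\mathbf 0,\sigma_z^2I_d)$. For $s\in\mathbb R$, define
$$f_s(\mathbf y^0,\dots,\mathbf y^{T-1})=\prod_{t=0}^{T-1}\varphi\big(\mathbf y^t-\mathbf m_t-s\boldsymbol\Delta_t\big).$$
Integrating out $\mathbf y^{T-1},\dots,\mathbf y^0$ in that order shows that every $f_s$ is a probability density. By (2), the receptions have conditional density $f_0$ under $\mathcal D$ and $f_{-1}$ under $\mathcal D'$. Expanding the square in $\varphi$ and using (9) gives
$$f_s\ge f_0\,e^{sX-s^2\rho},\qquad\text{where }X=\frac1{\sigma_z^2}\sum_t\langle\mathbf y^t-\mathbf m_t,\boldsymbol\Delta_t\rangle.\tag{10}$$

Set $\lambda=\sqrt{\ln(1/\delta)/\rho}$ and $\varepsilon=\rho+2\lambda\rho$, which is the value in (5). At each point, one of two cases holds.

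- If $X\le2\lambda\rho$, then (10) with $s=-1$ gives $f_{-1}\ge e^{-\varepsilon}f_0$.
- If $X>2\lambda\rho$, then (10) with $s=\lambda$ gives $f_\lambda\ge e^{\lambda^2\rho}f_0=f_0/\delta$.

Therefore, everywhere,
$$f_0\le e^{\varepsilon}f_{-1}+\delta f_\lambda.\tag{11}$$
Integrate (11) over the receptions for which $\mathcal T\in B$. The last term contributes at most $\delta$. Averaging over $\omega$, which has the same law under both inputs, proves the privacy statement. This completes the proof of Theorem 2.1. ∎

In Corollary 2.2(ii), $\eta_t$ is the same function of $(\omega,\mathbf y^{<t})$ under both inputs. Thus $\|\boldsymbol\Delta_t\|\le2\eta_tp_kG$, and the inequality in (9) holds with the assumed budget $\rho$. The rest of the proof is unchanged. ∎

## D. Limitations and Scope

The model and the characterization are due to the source paper, and we inherit their restrictions. Assumptions A.2 and A.3 require the transmitted gradient to be both unbiased and bounded, as the original proof does. Clipping that introduces bias would add a term to (4), but would not affect privacy. Inequality (7) relies on this boundedness, so it does not replace general biased-SGD results that allow unbounded gradients. The privacy bound matches the original, but is weaker than exact Gaussian accounting and does not cover observed activity indicators. Finally, $\bar{\mathcal A}$ is a difference of upper bounds and need not bound the realized participation gap.
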